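# A Two-Fifths Law for the Maximum Entropy Least Squares Branch of Random Overdetermined Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum entropy weighted least squares generates a branch of solutions that starts at the ordinary least squares fit and is followed as the prescribed mean squared error $E$ decreases. The branch either reaches $E=0$ or breaks down at a level $E_{\min}>0$. We determine which alternative occurs for a random system of $m$ equations in a fixed number of unknowns, when $k$ equations are exact and the others carry errors with a smooth symmetric unimodal density.

If $k\gg m^{2/5}$, then with probability tending to one the branch reaches zero and selects precisely the exact equations. If $k\ll m^{2/5}$, and in particular for ordinary Gaussian data, it breaks down, and $m^{2/5}E_{\min}$ converges in law to a strictly positive random variable. The error density enters the limit only through an explicit factor. The main step is to prove that a local maximum of a limiting Gaussian field, followed toward fine scales, is almost surely destroyed.

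## 1. Introduction

Weighted least squares can protect the solution of an overdetermined system $Ax=b$ from unreliable equations, provided the weights are well chosen. The maximum entropy method (MEWLS) of [2] takes the weights of largest entropy among those that achieve a prescribed mean squared error $E$.

Recently, Iavernaro, Lazzo and Pisani [1] studied the branch of stationary points that issues from the ordinary least squares (OLS) solution at $E=E_{\rm uw}$. They showed that it either extends to $E=0$ or breaks down at a positive level. They illustrated the first outcome with data containing ten exact equations, and the second with a specially constructed symmetric configuration. This leaves a basic question: *for a typical system, how far can the error be lowered, and how many exact equations does it take to carry the branch to zero?*

The main contribution of this paper is an answer for random systems with a fixed number $n$ of unknowns, including straight-line regression. Suppose that $k$ of the $m$ equations are exact. With probability tending to one, the following statements hold.

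- If $k/m^{2/5}\to\infty$, the branch reaches $E=0$ and the weights become uniform on the exact equations (Theorem 1). Thus almost all equations may be outliers.
- If $k/m^{2/5}\to0$, the branch breaks down, even when the exact equations form the unique largest consistent subset. The breakdown level has exact order $m^{-2/5}$ and obeys a limit law (Theorem 3).
- In the second case, the multiplier $\mu$ of the error constraint has a strict local maximum before the breakdown. The monotonicity asserted in [1, Proposition 1] therefore fails for typical noisy data.

The stationary points are critical points of the modal regression objective [3], so the branch is related to graduated nonconvexity [4]. Mukhoty, Dey and Kar [5] proved exact recovery for a discrete annealing scheme with the same Gaussian weights, when up to 18% of the responses are adversarially corrupted. Their idea of confining the solution to shrinking balls is used in Section 3.

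For Gaussian rows and errors, our model is the planted regression problem of Compton and Schramm [6]. They show that convex M-estimators fail when $k\ll\sqrt{mn}$, and they construct a different estimator that succeeds for $k\gg n^{3/4}m^{1/4}$, up to logarithms. Our results place MEWLS strictly between the two. They concern this particular branch and do not improve the best algorithmic threshold.

The scale $m^{-2/5}$ is the square of the critical bandwidth at which a kernel density estimate acquires spurious modes [8]. In that one-dimensional setting, modes are not lost as the bandwidth decreases [7]. Damon [9] showed that such losses can occur under Gaussian blurring in higher dimensions. We need a stronger fact, for which we know no precedent: the particular maximum being followed is lost *with probability one* (Theorem 2). The limiting field is analytic in the scale parameter, so successive scales do not provide independent trials. We combine a joint estimate over all scales with a change of measure.

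Section 2 sets up the model. Section 3 proves the continuation results, Section 4 studies the limiting field, and Section 5 derives the limit law. Sections 6 and 7 contain examples and conclusions.

## 2. Mathematical Formulation of the Problem

Let $a_i^\top$ be the rows of $A\in\mathbb R^{m\times n}$, and let $r=Ax-b$. The MEWLS problem is to maximize $H(w)=-\sum w_i\log w_i$ subject to $\sum w_i=1$ and $\sum w_ir_i^2=E$. Its stationarity system is

$$
\sum_i w_i=1,\qquad \sum_i w_ir_i^2=E,\qquad \log w_i+1+\lambda+\mu r_i^2=0,\qquad \sum_i w_ir_ia_i=0. \tag{1}
$$

Let $J$ be its Jacobian with respect to $(\lambda,\mu,w,x)$. The *branch* is the maximal continuous curve of solutions, indexed by $E\in(E_{\min},E_{\rm uw}]$, that starts at the OLS point and along which $J$ is invertible. By [1, Theorem 1], it exists when $A$ has full column rank and the absolute OLS residuals are not all equal, and $\mu>0$ for $E$ slightly below $E_{\rm uw}$. No other result of [1] is used in the proofs.

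**Assumption 1.** The integer $n$ is fixed. The rows are independent copies of a vector $a$ whose law $\nu$ has finite moments of all orders, and one of the following holds:

1. $a$ has a density on $\mathbb R^n$;
2. $n\ge2$ and $a=(1,\tilde a)$, where $\tilde a$ has a density on $\mathbb R^{n-1}$.

**Assumption 2.** We have $b=Ax^\circ+\varepsilon$, where $\varepsilon_i=0$ on a deterministic set $S$ of size $k=k(m)\le m-n-2$. The other errors are independent of each other and of $A$. They have a common density $f$ that is even, nonincreasing on $[0,\infty)$ and $C^2$, with $f''$ bounded and $f''(0)<0$.

Both assumptions are in force throughout. After an affine change of the unknown, we may suppose that $x^\circ=0$ and $\mathbb E\,aa^\top=I$. We put

$$
\sigma_m=\left(\frac{f(0)}{m\,f''(0)^2}\right)^{2/5}. \tag{2}
$$

Constants $c,C>0$ may depend on $\nu$ and $f$.

Almost surely, any $n$ rows are linearly independent, so for $k>n$ the set $S$ is the unique largest consistent subset. Also, almost surely no $x$ makes all the $|r_i|$ equal. Otherwise $(b_i)_{i\notin S}$ would lie in one of finitely many subspaces of dimension at most $n+1$ determined by $A$.

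Let $\varphi_t$ be the centered normal density of variance $t$, and define

$$
Z(x,t)=\sum_{i=1}^m\varphi_t(r_i),\qquad \mathcal E(x,t)=t+2t^2\,\frac{Z_t(x,t)}{Z(x,t)}.
$$

Subscripts $x,t$ on a field denote derivatives. Critical points and maxima always refer to the variable $x$.

**Lemma 1.** *Put $t=1/(2\mu)$.*

*(a) The solutions of (1) with $\mu>0$ correspond to the points where $Z_x=0$, through $w_i=\varphi_t(r_i)/Z$ and $E=\mathcal E(x,t)$.*

*(b) At such a point, $J$ is invertible if $Z_{xx}\preceq0$ and $v^\top Z_{xt}\ne0$ for every nonzero $v\in\ker Z_{xx}$.*

*(c) Along a curve of nondegenerate maxima of $Z$, the value $E$ is strictly increasing in $t$.*

*Proof.* Let $\Phi(x,\mu)=\log\sum e^{-\mu r_i^2}$. The first and third equations of (1) determine $(\lambda,w)$, and their Jacobian in these variables is invertible. The remaining equations become $-\Phi_\mu=E$ and $-\Phi_x/(2\mu)=0$. This proves (a), and shows that $J$ is invertible exactly when the full Hessian of $\Phi$ is.

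Now $\Phi_{\mu\mu}$ is the $w$-variance of the $r_i^2$, so it is positive. At a critical point, $\Phi_{xx}=Z_{xx}/Z$, and $\Phi_{x\mu}$ is a nonzero multiple of $Z_{xt}$. Under the hypothesis of (b), the Schur complement $\Phi_{xx}-\Phi_{x\mu}\Phi_{x\mu}^\top/\Phi_{\mu\mu}$ is therefore negative definite.

Finally, along a curve as in (c),

$$
dE/d\mu=-\Phi_{\mu\mu}+\Phi_{x\mu}^\top\Phi_{xx}^{-1}\Phi_{x\mu}<0.\qquad\square
$$

## 3. Global Continuation of the Solution Branch

Fix a small $c_0>0$, chosen in the next proof. Call $t$ *confining* if $Z_{xx}(\cdot,t)\prec0$ on the ball $|x|\le c_0\sqrt t$ and $x^\top Z_x<0$ on its boundary. The ball then contains exactly one critical point, which is a nondegenerate maximum.

Suppose that every $t\ge t_0$ is confining. These maxima form a smooth curve. For large $t$ the curve coincides with the branch, because near $E_{\rm uw}$ the branch has bounded $x$ and small positive $\mu$. By Lemma 1, the whole curve belongs to the branch, and so does any continuation of it by nondegenerate maxima.

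**Lemma 2.** *(a) For every $K\ge1$,*

$$
\limsup_{m\to\infty}\mathbb P(\text{some } t\ge K\sigma_m\text{ is not confining})\le CK^{-5/2}.
$$

*(b) If $k/m^{2/5}\to\infty$, then every $t>0$ is confining with probability tending to one.*

*Proof.* Put $y=x/\sqrt t$ and $s=t^{-1/2}$. Then

$$
\sqrt t\,Z(x,t)=\sum_{i\in S}\varphi_1(a_i^\top y)+\sum_{i\notin S}\varphi_1(a_i^\top y-s\varepsilon_i). \tag{3}
$$

*The mean.* Let $\Psi(y,s)$ be the expectation of a term of the second sum. It is even in $y$, and $\Psi(y,0)$ is the expectation of a term of the first sum. With $f_t=f*\varphi_t$, we have

$$
\Psi_{yy}(y,s)=s^{-3}\,\mathbb E\big[aa^\top f_t''(a^\top y/s)\big],\qquad f_t''(0)=t^{-1}\!\int uf'(u)\varphi_t(u)\,du<0.
$$

Hence $(1+s)^3\Psi_{yy}$ extends continuously to $s\in[0,\infty]$, with value $f''(0)I$ at $s=\infty$. It is negative definite at $y=0$ for every such $s$. By compactness, we can choose $c_0$ so that $\Psi_{yy}\preceq-c(1+s)^{-3}I$ for $|y|\le c_0$ and all $s\ge0$.

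The mean of (3) thus has zero gradient at the origin, and its Hessian on this ball is at most $-c\,d(s)I$, where

$$
d(s)=k+m(1+s)^{-3}.
$$

Consequently, $t$ is confining whenever the two centered sums in (3) have $C^2$ norm on the ball smaller than a suitable constant times $d(s)$.

*The fluctuations.* The first centered sum does not depend on $s$. By Sobolev's inequality and independence, its norm is $O_{\mathbb P}(\sqrt k)$. This is $o_{\mathbb P}(d(s))$ uniformly in the ranges of both (a) and (b).

For $s\le1$, the second centered sum has norm $o_{\mathbb P}(m)$, by the uniform law of large numbers. For larger $s$, write $s=2^js'$ with $s'\in[1,2]$. Each derivative in $(y,s')$ of a summand is bounded by

$$
C(1+|a|)^C\exp\big(-(a^\top y-s\varepsilon)^2/4\big).
$$

Since $f$ is bounded, its second moment is at most $C2^{-j}$. By the inequalities of Sobolev and Chebyshev, the second sum violates the required bound for some $s\in[2^j,2^{j+1}]$ with probability at most

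$$
\frac{Cm2^{-j}}{(k+m2^{-3j})^2}.
$$

Summing over $2^j\le(K\sigma_m)^{-1/2}$ gives $CK^{-5/2}$. Summing over all $j$, and splitting at $2^{3j}=m/k$, gives $C(m^{2/5}/k)^{5/3}$. $\square$

**Theorem 1.** *Suppose that $k/m^{2/5}\to\infty$. With probability tending to one, $E_{\min}=0$, the multiplier $\mu(E)$ is strictly decreasing, and, as $E\downarrow0$,*

$$
x(E)\to x^\circ,\qquad w_i(E)\to1/k\quad(i\in S),\qquad w_i(E)\to0\quad(i\notin S).
$$

*Proof.* On the event of Lemma 2(b), the branch contains a curve of nondegenerate maxima $x(t)=\sqrt t\,y(t)$, $t>0$, with $|y(t)|\le c_0$.

As $t\to0$, the second sum in (3) and its gradient in $y$ tend to zero uniformly on the ball. The first sum has no critical point other than the origin, since its derivative in the direction $y\neq0$ is $-\sum_{i\in S}(a_i^\top y)^2\varphi_1(a_i^\top y)<0$. Hence $y(t)\to0$.

This gives the stated limits of $x$ and $w$, and also $E=\sum w_ir_i^2\to0$. Monotonicity follows from Lemma 1(c). $\square$

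## 4. The Limiting Field

Let $\mathcal W$ be Gaussian white noise on $\mathbb R^n\times\mathbb R$ with control measure $\nu(da)\,dy$. For $x\in\mathbb R^n$ and $t>0$, define

$$
U(x,t)=\int\varphi_t(a^\top x-y)\,\mathcal W(da,dy),\qquad L(x,t)=U(x,t)-\tfrac12|x|^2.
$$

The field $U$ has a smooth version, with covariance

$$
\mathbb E\,U(x,t)U(x',t')=\mathbb E\,\varphi_{t+t'}\big(a^\top(x-x')\big). \tag{4}
$$

For any field $G$, write $G^{z,\tau}(x,t)=\tau^{1/4}G(z+\sqrt\tau\,x,\tau t)$. By (4), $U^{z,\tau}$ has the same law as $U$. This invariance, Sobolev's inequality and the Borel–Cantelli lemma give two almost sure facts:

- $U_x$ and $U_{xx}$ tend to zero uniformly on the unit ball as $t\to\infty$;
- $U_x=o(|x|)$ as $|x|\to\infty$, uniformly for $t$ in compact subsets of $(0,\infty)$.

For large $t$, therefore, $L$ has exactly one critical point in the unit ball. It is a nondegenerate maximum and tends to $0$ as $t\to\infty$. Its maximal continuation by nondegenerate maxima is a curve $x(t)$, $T<t<\infty$, which we call the *trunk*. The law of $T\in[0,\infty)$ depends only on $\nu$.

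We prove that $T>0$ in three steps.

1. We show that degenerate behavior at many different scales is exponentially unlikely.
2. We construct a deterministic perturbation that destroys a sufficiently nondegenerate trunk.
3. We show that a trunk surviving to $t=0$ would be exposed to this perturbation infinitely often, and we exclude this by a change of measure.

### 4.1 Regularity across scales

Let $\theta\in(0,1/4]$ be a constant to be chosen, and set $t_j=\theta^j$ and $N=8n+10$. For $R\in\{2,4,8,\dots\}$, put

$$
M=R^{1/(2n)},\qquad \eta=R^{-3n-6},\qquad Q_R=\{|x|\le R+2\}\times[\theta/2,2].
$$

A smooth field $G$ is *$R$-regular* if the following conditions hold.

- **(R1)** The derivatives of $G_x$ of orders $1,2,3$ in $(x,t)$ have operator norm at most $M$ on $Q_R$.
- **(R2)** There is no $(x_0,t)$, with $|x_0|\le R$ and $t\in[\theta,1]$, such that each of the spheres $|x-x_0|=l\sqrt t/N$, $1\le l\le N$, contains a point where $|G_x(\cdot,t)|\le M/R$.
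- **(R3)** If $G_x=0$ at a point of $Q_R$ and a unit vector $v$ satisfies $|G_{xx}v|\le\eta$ there, then $|v^\top G_{xt}|>\eta$ and $|G_{xxx}[v,v,v]|>\eta$.

The next proof is a quantitative, multiscale form of the covering argument behind Bulinskaya's lemma (see [10]).

**Lemma 3.** *The constant $\theta$ can be chosen so that, for every finite set $\mathcal I$ of nonnegative integers and all deterministic $z_j$ and $R_j$,*

$$
\mathbb P\big(L^{z_j,t_j}\text{ fails to be }R_j\text{-regular for every }j\in\mathcal I\big)\le\prod_{j\in\mathcal I}CR_j^{-n-2}.
$$

*Proof.* *Test vectors.* We use three kinds of Gaussian vectors, each evaluated at a single time $t$:

- (a) one partial derivative of $U_x$, of order between $1$ and $4$, at one point;
- (b) the gradients $U_x$ at $N$ points, one on each of the spheres in (R2);
- (c) the triple consisting of $U_x$, $U_{xx}v$, and either $v^\top U_{xt}$ or $U_{xxx}[v,v,v]$, at one point.

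These vectors have nonsingular covariance. To see this, write a linear combination of the entries as $\mathcal W(h)$ and take the Fourier transform of $h$ in $y$, with dual variable $\rho$. Up to nonvanishing factors, we obtain a nonzero monomial in $a$ in case (a). In cases (b) and (c), we obtain respectively

$$
\sum_l(\rho a)^\top v_l\,e^{i\rho a^\top x_l},\qquad
\rho\,a^\top v_1+i\rho^2(a^\top v)(a^\top v_2)+\beta\rho^3(a^\top v)^e,\quad e\in\{1,3\}.
$$

By Assumption 1, the map $(a,\rho)\mapsto\rho a$ sends $\nu(da)\,d\rho$ to an absolutely continuous measure, and $a^\top v\ne0$ almost surely for each $v\neq0$. Thus these expressions vanish almost everywhere only if all the coefficients $v_l$ and $\beta$ vanish.

After a translation and a rescaling of $t$ to $1$, the parameters of the test vectors range over a compact set independent of $\theta$. Their covariances are then uniformly nonsingular. We *standardize* each test vector by a linear map that makes it standard normal.

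*One scale.* Let $G=L^{z,\tau}$ with $\tau\le1$. The deterministic part of $G_x$ is independent of $t$ and affine in $x$, with slope at most $1$. We claim that the indicator of the failure of $R$-regularity is bounded by an expression $\int\chi_\alpha(Y_\alpha)\,\pi(d\alpha)$. Here the $Y_\alpha$ are standardized test vectors of $U^{z,\tau}$ at times in $[\theta/2,2]$, the functions $\chi_\alpha\ge0$ and the measure $\pi$ are deterministic, and

$$
\iint\chi_\alpha(y)e^{-|y|^2/3}\,dy\,\pi(d\alpha)\le CR^{-2n-4}. \tag{5}
$$

The constants in this part may depend on $\theta$.

For (R1), use the embedding $W^{1,\kappa}(Q_R)\subset L^\infty$ with $\kappa=2n(3n+4)$; its constant is uniform in $R$. The indicator of failure is at most $CM^{-\kappa}\sum\int_{Q_R}(1+|Y|^\kappa)$, where the sum runs over tests of kind (a). The contribution to (5) is $CR^nM^{-\kappa}=CR^{-2n-4}$.

Suppose that (R1) holds and (R2) fails. Move $x_0$, $t$ and the $N$ points on the spheres to nets of mesh $1/R$. There are at most $CR^{2n+1+(n-1)N}$ resulting configurations. For one of them, all $N$ gradients of $G$ are bounded by $CM/R$. A test of kind (b) then lies in a prescribed set of volume $C(M/R)^{nN}$. The total contribution is $CR^{2n+1-N/2}=CR^{-2n-4}$.

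Suppose that (R1) holds and (R3) fails. Move $(x,t,v)$ to a net of mesh $\eta$, which has at most $CR^n\eta^{-2n}$ points. A test of kind (c) then lies in a prescribed set of volume $C(M\eta)^{2n+1}$. The total contribution is at most $CR^{n+2}\eta=CR^{-2n-4}$. This proves the claim.

*Several scales.* Differentiating (4) shows that the covariance of two derivatives of $U$ at times $t\ge t'$ is at most $C(t'/t)^{1/4}$, once each derivative is normalized by its natural power of time. The same bound holds for entries of standardized test vectors, with $C$ independent of $\theta$.

Tests belonging to indices $j<j'$ have $t'/t\le4\theta^{j'-j-1}$. Choose $\theta$ small, and take one test for each of any number of indices of equal parity. Their joint covariance matrix lies between $I/2$ and $3I/2$, so their joint density is at most $\prod_j e^{-|y_j|^2/3}$.

By (5), the lemma holds for indices of equal parity with exponent $2n+4$. The Cauchy–Schwarz inequality gives the general case. $\square$

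The one-scale estimate also holds for each fixed $\tau>1$, with a constant depending on $\tau$. Hence, for fixed $z$ and $\tau$, the field $L^{z,\tau}$ is almost surely $R$-regular for all large $R$. In particular, almost surely,

$$
L_x=0,\quad L_{xx}v=0,\quad |v|=1\quad\Longrightarrow\quad v^\top L_{xt}\ne0,\quad L_{xxx}[v,v,v]\ne0. \tag{6}
$$

This forces $\ker L_{xx}$ to be one-dimensional at each degenerate critical point, and the point is a *fold*. That is, the critical set near it is a smooth curve on which $t$ has a nondegenerate extremum.

**Lemma 4.** *There is a constant $p$ with the following property. Let $G$ be $R$-regular, and let $x(t)$, $t\in[\theta/2,2]$, be a curve of nondegenerate maxima of $G$ with $|x(1)|\le1$. Then, for $t\in[\theta,1]$, we have $|x(t)|\le R+1$ and*

$$
G_{xx}(\cdot,t)\preceq-R^{-p}I\quad\text{on the ball of radius }R^{-p}\text{ about }x(t).
$$

*Proof.* Suppose that $|x(t)|$ reaches $R+1$ as $t$ decreases from $1$ to $\theta$. Among the first times at which $|x|=1,\dots,R+1$, two consecutive ones differ by at most $1/R$. Between these times the curve crosses all $N$ spheres centered at its position at the first of them. Together with (R1), this contradicts (R2).

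Next let $V=|x'|$ and $q=G_{xt}^\top(-G_{xx})^{-1}G_{xt}$, evaluated along the curve. Since $G_{xx}x'=-G_{xt}$, we have $q\le MV$ and

$$
q'=G_{xxx}[x',x',x']+3\,x'^\top G_{xxt}\,x'+2\,G_{xtt}^\top x'.
$$

Set $q_0=10M^2/(\theta\eta)$. Wherever the curve is in $Q_R$ and $q\ge q_0$, we have $V\ge10M/\eta$. The unit vector $v=x'/V$ then satisfies $|G_{xx}v|\le\eta$. By (R3),

$$
|q'|\ge\eta V^3-5MV^2\ge\tfrac12\eta V^3,\qquad\text{so}\qquad |(1/q)'|\ge\frac{\eta V}{2M^2}.
$$

Suppose that $q\ge q_0$ at some time in $[\theta,1]$, and follow the curve in the time direction in which $q$ increases. While the curve remains in $Q_R$, the length travelled is at most $2M^2/(\eta q_0)=\theta/5$. The elapsed time is no larger, since $V\ge1$. But the curve continues up to the boundary of $Q_R$, and reaching it requires length at least $1$ or time at least $\theta/2$. This contradiction shows that $q<q_0$ on $[\theta,1]$.

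If the least eigenvalue $\lambda_1$ of $-G_{xx}$ is at most $\eta$, then (R3) gives $q\ge\eta^2/\lambda_1$. In all cases, therefore, $\lambda_1\ge\theta\eta^3/(10M^2)$. By (R1), half of this bound persists on a ball of radius $\theta\eta^3/(20M^3)$. Since $R\ge2$, a suitable $p$ exists. $\square$

### 4.2 A perturbation that destroys a maximum

For $h\in L^2(\nu\otimes dy)$, let

$$
\psi_h(x,t)=\int\varphi_t(a^\top x-y)\,h(a,y)\,\nu(da)\,dy.
$$

Shifting the white noise by $h$ changes $L$ into $L+\psi_h$.

Given $\gamma\in(0,1)$ and $K,p_1\ge2$, put $\gamma(t)=\gamma\max(1,t)^{-p_1}$. We consider curves $\xi(t)$, $t\ge\theta$, of critical points of a field $G$ such that:

- **(A)** $G_{xx}(\cdot,t)\preceq-\gamma(t)I$ on the ball of radius $\gamma(t)$ about $\xi(t)$, for all $t\ge\theta$;
- **(B)** $\|G_{xx}(\cdot,t)\|\le K$ on that ball, and $|\xi'(t)|\le K$, for $\theta\le t\le1$.

**Lemma 5.** *There exist $\omega\ge1$ and $h\in L^2(\nu\otimes dy)$, depending only on $\nu,\gamma,K,p_1$, with the following properties.*

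*(a) The Fourier transform of $h$ in $y$ is supported in $\omega\le|\rho|\le2\omega$.*

*(b) Suppose that (A) and (B) hold and $|\xi(1)|\le1/(8\omega)$. Then $G+\psi_h$ has a curve of nondegenerate maxima, defined for $t\ge1$, that stays within $\gamma(t)/(8\omega)$ of $\xi(t)$. This curve cannot be continued by local maxima down to $t=\theta$.*

*Proof.* Put $\delta=\gamma^2/(16K)$. We first find a bounded complex function $g$ such that

$$
u(y)=\operatorname{Re}\int e^{ia^\top y}g(a)\,\nu(da)
$$

satisfies

$$
\partial_n^2u\ge1,\qquad|\nabla u|\le\delta\,\partial_n^2u\qquad\text{for }|y|\le1. \tag{7}
$$

For large $D$, a positive multiple of $e^{Dy_n}$ satisfies (7) strictly. When $n\ge2$, so does a positive multiple of $\cos(y_1)e^{Dy_n}$.

In the first case of Assumption 1, the integrals $\int e^{ia^\top y}g\,d\nu$ are dense in $C^2$ of the closed unit ball. Indeed, a functional annihilating them is a compactly supported distribution whose entire Fourier transform vanishes on a set of positive measure. We can therefore approximate the first function. In the second case, the same argument in the variables $y_2,\dots,y_n$ approximates $e^{iy_1}e^{Dy_n}$, whose real part is the second function. This gives (7).

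Let $C_u$ bound $|\nabla u|$ and $\|\nabla^2u\|$ on $\mathbb R^n$, and put $\alpha=\gamma^2/(16C_u)$. Choose $\omega$ so large that $\omega^2\ge4p_1$ and $\alpha e^{\omega/(16K)}>K$. Define

$$
h(a,y)=\frac\alpha\omega\operatorname{Re}\Big[g(a)\int_\omega^{2\omega}\rho^{-2}e^{\rho^2/2+i\rho y}\,d\rho\Big].
$$

Then (a) holds, and

$$
\psi(x,t):=\psi_h(x,t)=\frac\alpha\omega\int_\omega^{2\omega}\rho^{-2}u(\rho x)\,e^{\rho^2(1-t)/2}\,d\rho.
$$

Let $B_t$ be the closed ball of radius $\gamma(t)/(8\omega)$ about $\xi(t)$. By (A), the outward derivative of $G$ on $\partial B_t$ is at most $-\gamma(t)^2/(8\omega)$. For $t\ge1$,

$$
|\psi_x|\le\frac{\gamma(t)^2}{16\,\omega},\qquad\|\psi_{xx}\|\le\frac{\gamma(t)^2}{16}.
$$

Thus $G+\psi$ has negative definite Hessian on $B_t$ and negative outward derivative on $\partial B_t$. This gives the required curve for $t\ge1$.

Now let $t_*=1-1/(8K\omega)>\theta$. For $t\in[t_*,1]$, condition (B) gives $B_t\subset\{|x|\le1/(2\omega)\}$. By (7), on $B_t$ we have

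$$
|\psi_x|\le(\delta/\omega)\,\partial_n^2\psi,\qquad\partial_n^2\psi\ge\alpha e^{\omega^2(1-t)/2}.
$$

At a local maximum of $G+\psi$ in $B_t$, we must have $\partial_n^2\psi\le K$. Hence $|G_x|=|\psi_x|\le\gamma^2/(16\omega)$ there, so the point is not on $\partial B_t$. Any continuation by local maxima therefore stays in $B_t$. At $t=t_*$, however, $\partial_n^2\psi>K$ throughout $B_t$, and there is no such maximum. $\square$

### 4.3 Finite lifetime of the trunk

**Theorem 2.** *Almost surely, $T>0$.*

*Proof.* In the first three steps we work on the event $\{T=0\}$.

*Step 1: the cost of following the trunk.* Let $z_j$ be a point of the lattice $\sqrt{t_j/n}\,\mathbb Z^n$ nearest to $x(t_j)$. Let $R_j$ be the least $R$ for which $L^{z_j,t_j}$ is $R$-regular. By Lemma 4,

$$
|z_{j+1}-z_j|\le(R_j+2)\sqrt{t_j}.
$$

Given $(z_j,R_j)$, there are thus at most $CR_j^n$ possibilities for $z_{j+1}$.

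Fix one of the countably many values $z$ of $z_0$. If $R_j>2$, then $L^{z_j,t_j}$ is not $(R_j/2)$-regular. By Lemma 3, any prescribed sequence $(z_j,R_j)_{j<\ell}$ occurs with probability at most $\prod CR_j^{-n-2}$. Summing over these sequences gives

$$
\mathbb E\Big[\mathbf 1_{\{T=0,\,z_0=z\}}\prod_{j<\ell}R_j\Big]\le\Big(\sum_{R=2,4,\dots}CR^{-1}\Big)^\ell\le C^\ell.
$$

By Markov's inequality and Borel–Cantelli, there is a deterministic $\Lambda>1$ such that, almost surely,

$$
\prod_{j<\ell}R_j\le\Lambda^\ell\qquad\text{for all large }\ell. \tag{8}
$$

For fixed $z_0$, the number of possible sequences satisfying this inequality is at most

$$
\Lambda^{(n+1)\ell}\Big(\sum_R CR^nR^{-n-1}\Big)^\ell\le C^\ell. \tag{9}
$$

*Step 2: good scales.* Call $j$ *good* if $R_{j-i}\le\Lambda^{2(i+1)}$ for $0\le i\le j$. A given index $l$ prevents at most $\log R_l/(2\log\Lambda)$ indices from being good. By (8), at least half of the indices $j<\ell$ are good when $\ell$ is large.

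We claim that, for every sufficiently large good $j$, the field $G=L^{z_j,t_j}$ and the rescaled trunk satisfy (A) and (B), with deterministic $\gamma,K,p_1$. We check three ranges of time.

- For $\theta\le t\le1$, apply Lemma 4 and (R1) with $R_j\le\Lambda^2$.
- For $\theta^{1-i}\le t\le\theta^{-i}$, where $1\le i\le j$, apply Lemma 4 at index $j-i$ and rescale. This gives $G_{xx}\preceq-\theta^{5i/4}\Lambda^{-2p(i+1)}I$ on a ball of radius at least $\Lambda^{-2p(i+1)}$. Both bounds dominate $\gamma t^{-p_1}$ for suitable $\gamma$ and $p_1\ge2$.
- For $t\ge1/t_j$, note that there is a random $c_*>0$ such that $L_{xx}\preceq-c_*I$ within distance $c_*$ of the original trunk at all times at least $1$. After rescaling, the bound is $c_*t_j^{5/4}$ and the radius is at least $c_*$. Both exceed $\gamma(t)$ when $j$ is large, because $\gamma(t)\le t_j^2$.

*Step 3: controlling the change of measure.* Take $\omega$ and $h$ from Lemma 5. Let $\zeta_j$ be a point nearest to $x(t_j)$ in the finer lattice

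$$
\Gamma_j=(8\omega)^{-1}\sqrt{t_j/n}\,\mathbb Z^n.
$$

Conditions (A) and (B) are invariant under translation. Hence $L^{\zeta_j,t_j}$ satisfies all the hypotheses of Lemma 5(b) for large good $j$.

For $z\in\Gamma_j$, define

$$
h_{j,z}(a,y)=t_j^{-1/4}h\big(a,(y-a^\top z)/\sqrt{t_j}\big),\qquad X_{j,z}=\mathcal W(h_{j,z}).
$$

Then $\|h_{j,z}\|=\|h\|$ and $(\psi_{h_{j,z}})^{z,t_j}=\psi_h$. Since $\theta\le1/4$, Lemma 5(a) shows that functions with different $j$ are orthogonal. For any deterministic choice of one lattice point at each scale, the corresponding variables $X_{j,z}$ are therefore independent and $N(0,\|h\|^2)$.

Each $z_j$ leaves boundedly many possibilities for $\zeta_j$. By (8), (9), Chernoff's bound and Borel–Cantelli, there is a deterministic $C_1$ such that, almost surely,

$$
\sum_{j<\ell}|X_{j,\zeta_j}|\le C_1\ell\qquad\text{for all large }\ell.
$$

At most a quarter of these terms exceed $4C_1$. Thus infinitely many good $j$ satisfy $|X_{j,\zeta_j}|\le4C_1$.

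*Step 4: conclusion.* For $z\in\Gamma_j$, let $\mathcal A_{j,z}$ be the event that $T=0$, that $L^{z,t_j}$ and the rescaled trunk satisfy the hypotheses of Lemma 5(b), and that $|X_{j,z}|\le4C_1$. We have shown that, almost surely on $\{T=0\}$, infinitely many of these events occur. Let

$$
\mathcal B_{j,z}=\big\{t_{j+1}\le T<t_j,\ \ |x(t_j)-z|\le\sqrt{t_j}\big\}.
$$

Only boundedly many of the $\mathcal B_{j,z}$ can occur together, so $\sum_{j,z}\mathbb P(\mathcal B_{j,z})<\infty$.

On $\mathcal A_{j,z}$, the curve supplied by Lemma 5, written in the original coordinates, tends to the origin as $t\to\infty$. It is therefore the trunk of $L+\psi_{h_{j,z}}$, and this perturbed field belongs to $\mathcal B_{j,z}$. The Cameron–Martin formula [11] gives

$$
\mathbb P(\mathcal B_{j,z})=\mathbb E\Big[\mathbf 1_{\mathcal B_{j,z}}(L+\psi_{h_{j,z}})\,e^{-X_{j,z}-\|h\|^2/2}\Big]\ge e^{-4C_1-\|h\|^2/2}\,\mathbb P(\mathcal A_{j,z}).
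$$

Hence $\sum\mathbb P(\mathcal A_{j,z})<\infty$, and almost surely only finitely many $\mathcal A_{j,z}$ occur. It follows that $\mathbb P(T=0)=0$. $\square$

## 5. Asymptotic Analysis of the Breakdown Level

We return to the finite system. Write $\sigma=\sigma_m$, and define

$$
L_m(x,t)=\frac{Z(\sqrt\sigma\,x,\sigma t)-(m-k)f(0)}{m\sigma|f''(0)|}+\frac t2,\qquad
\mathcal E_m(x,t)=\frac{\mathcal E(\sqrt\sigma\,x,\sigma t)}{\sigma}.
$$

Up to rescaling, $L_m$ has the same critical points as $Z$.

**Lemma 6.** *If $k=o(m^{2/5})$, then $L_m$ converges in law to $L$, and $\mathcal E_m(x,t)$ converges in probability to $t$. Both convergences are uniform on compact subsets of $\mathbb R^n\times(0,\infty)$, together with all derivatives.*

*Proof.* The exact equations contribute $O_{\mathbb P}\big(k/(m\sigma^{3/2})\big)=o_{\mathbb P}(1)$ to each seminorm of $L_m$. The mean contribution of the other equations, including the subtracted constant, is

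$$
\frac{m-k}{m}\,\mathbb E\int\varphi_t(a^\top x-y)\,\frac{f(\sqrt\sigma\,y)-f(0)}{\sigma|f''(0)|}\,dy.
$$

The last quotient tends to $-y^2/2$ and is bounded in absolute value by $Cy^2$. So this mean converges, with all derivatives, to $-(|x|^2+t)/2$.

By (2), the centered contribution of these equations is exactly

$$
\big(mf(0)\sqrt\sigma\big)^{-1/2}\sum_{i\notin S}\Big[\varphi_t\big(a_i^\top x-\varepsilon_i/\sqrt\sigma\big)-\mathbb E\,\varphi_t\big(a_i^\top x-\varepsilon_i/\sqrt\sigma\big)\Big].
$$

Its covariance converges to (4). The fourth moments of the normalized summands add up to $O(1/(m\sqrt\sigma))\to0$, so Lyapunov's theorem gives convergence of the finite-dimensional laws. Every derivative has locally bounded second moment, uniformly in $m$, so Sobolev's embedding theorem gives tightness.

It follows that $Z(\sqrt\sigma\,x,\sigma t)/(mf(0))\to1$ in probability, with all derivatives. The definition of $\mathcal E$ then gives $\mathcal E_m\to t$. $\square$

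**Theorem 3.** *Suppose that $k=o(m^{2/5})$, where $k=0$ is allowed. Then*

$$
\left(\frac{m\,f''(0)^2}{f(0)}\right)^{2/5}E_{\min}\ \xrightarrow{\ \rm law\ }\ T,\qquad\mathbb P(0<T<\infty)=1.
$$

*Moreover, with probability tending to one:*

*(a) $E_{\min}>0$;*

*(b) as $E\downarrow E_{\min}$, the branch stays bounded, its weights stay away from zero, and $\det J\to0$;*

*(c) $\mu(E)$ has a strict local maximum in $(E_{\min},E_{\rm uw})$.*

*Proof.* *The end of the trunk.* By Theorem 2, $T>0$. The trunk stays bounded as $t\downarrow T$, because $U_x=o(|x|)$. Its limit set is connected and consists of critical points of $L(\cdot,T)$, which are isolated by (6). So the trunk converges to a point $x_T$.

By maximality, this point is degenerate. It is thus a fold at which $t$ has a minimum along the critical curve. Consequently, there is a closed ball $B$ about $x_T$ such that, for all small $\delta>0$, the point $x(T+\delta)$ is interior to $B$ and $L_x$ does not vanish on the side or the bottom of the cylinder

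$$
\mathcal C=B\times[T-\delta,T+2\delta].
$$

*Reaching the cylinder.* By Skorokhod's theorem, we may assume that the convergence in Lemma 6 is almost sure. This is legitimate because $L_m$ determines $Z$.

Fix $K$, and suppose that $T<K$, that $|x(K)|<c_0\sqrt K$, and that every $t\ge K\sigma_m$ is confining. By Lemma 2(a), the probability that one of these conditions fails tends to zero when first $m\to\infty$ and then $K\to\infty$. Take $\delta$ so small that $T+2\delta<K$.

For large $m$, the implicit function theorem gives a curve of nondegenerate maxima of $L_m$ that is uniformly close to the trunk on $[T+\delta,K]$. At $t=K$ it lies in the confining ball. It is therefore part of the rescaled branch, by the observation at the beginning of Section 3.

*Trapping.* For large $m$, the gradient of $L_m$ does not vanish on the side or the bottom of $\mathcal C$. The branch passes through an interior point of $\mathcal C$ at which $\mathcal E_m=T+\delta+o(1)$. From then on, $\mathcal E_m=E/\sigma_m$ decreases. The branch cannot reach the top of $\mathcal C$ either, since $\mathcal E_m=T+2\delta+o(1)$ there. It therefore remains in $\mathcal C$, and

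$$
T-\delta-o(1)\le E_{\min}/\sigma_m\le T+\delta+o(1).
$$

Since $\delta$ is arbitrarily small, this proves the limit law and (a).

Compactness of $\mathcal C$ gives the bounds in (b). If $J$ were invertible at an accumulation point of the branch as $E\downarrow E_{\min}$, the implicit function theorem would extend the branch. Hence $\det J\to0$.

*The multiplier.* On a compact set, property (6) is stable under small $C^3$ perturbations. So it holds for $L_m$ on $\mathcal C$ when $m$ is large. Continue the curve of nondegenerate maxima of $L_m$ downward from $t=T+\delta$. It cannot leave $\mathcal C$, so it ends at a fold of $L_m$.

At this fold the Hessian is negative semidefinite, and $t$ has a strict minimum along the critical curve. By (6) and Lemma 1(b), $J$ is invertible there. The branch thus passes through the fold, and $\mu$, which is inversely proportional to $t$, has a strict local maximum. $\square$

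**Remark.** The proof of [1, Proposition 1] treats a stationary point as a global maximizer of the Lagrangian, which need not hold in this nonconvex problem. Part (c) shows that the resulting monotonicity statement is false in general. It also shows that continuation in $E$ goes strictly further than continuation in $\mu$, which stops at the fold.

## 6. Illustrations

### 6.1 Example 1

Fit a straight line to $m$ points with Gaussian or uniform abscissae and independent standard normal errors, with no outliers. Then $E_{\rm uw}\to1$ in probability, while

$$
(m/\sqrt{2\pi})^{2/5}E_{\min}\xrightarrow{\ \rm law\ }T.
$$

The error can therefore be reduced only by a factor of order $m^{2/5}$.

The weights are still widely spread at that stage. Indeed, $H(w)=E/(2t)+\log(\sqrt{2\pi t}\,Z)$, so in the cylinder used above

$$
e^{H(w)}\sim mf(0)\sqrt{2\pi eE}.
$$

The branch breaks down while the effective number of observations is of order $m^{4/5}$. For standard Cauchy errors and the same abscissae, the same variable $T$ is the limit of $(4m/\pi)^{2/5}E_{\min}$.

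### 6.2 Example 2

Assumption 1 excludes the estimation of a constant, where $n=1$ and $a\equiv1$. In that case $Z_t=Z_{xx}/2$. Near a fold $(x_0,t_0)$, the critical curve satisfies $t-t_0\sim-(x-x_0)^2$. A fold can then create a maximum as $t$ decreases but cannot destroy one, in agreement with [7]. Adding a single random covariate makes the perturbation of Lemma 5 available, and breakdown becomes the typical outcome.

## 7. Conclusions

For random systems with a fixed number of unknowns, the dichotomy of [1] is governed by the size of the consistent subset relative to $m^{2/5}$. Above this threshold, the branch reaches zero error and identifies the subset. Below it, the Jacobian becomes singular at an error level of order $m^{-2/5}$, whose limit law depends on the error density only through $f(0)/f''(0)^2$.

We have not determined the recovery probability when $k/m^{2/5}$ tends to a finite positive constant, nor the dependence of the threshold on a growing number of unknowns.
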